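# Design for Learnability: Θ(log log n) Status Bits for Quasi-Linear Automata Learning over Growing Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kruger, Garhewal and Vaandrager proposed making a finite state machine easy to learn by adding an input that reports the name of the current state. We determine, up to a constant factor, how far such names can be shortened. A designer who knows a machine with $n$ states and $k$ inputs, $2\le k\le n$, gives each state a status of $b$ bits, and may agree on any convention with the learner in advance. We show that $11\log\log n+O(1)$ bits suffice for learning with $O(k^2n\log^7 n)$ output queries and no equivalence queries. Conversely, for $1\le b\le\frac16\log\log n$ and $k=2^{\lceil\sqrt{\log n}\rceil}$, every learner with at most $n\sqrt k$ equivalence queries needs $n\cdot k^{\Omega(\log\log n/b)}$ output queries in the worst case, even if it is randomized and its queries are adaptive. For such learners, $\Theta(\log\log n)$ bits are therefore necessary and sufficient for a bound $n\cdot\mathrm{poly}(k,\log n)$ that is uniform in $k$. We also show that one bit suffices for learning with $O(k^2n^3)$ output queries alone.

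**Keywords:** query learning; active automata learning; finite state machines; design for learnability; label queries; lower bounds.

## 1. Introduction

In the model of Angluin (1987), a learner identifies an unknown automaton by questioning a teacher. For a finite state machine (FSM, or Mealy machine), an *output query* returns the response to an input word. An *equivalence query* either confirms a hypothesis or refutes it with a counterexample. Polynomially many queries of the two kinds suffice. Output queries alone do not, unless the learner is given help, such as a set of words that reaches every state (Angluin, 1981).

For $n$ states, $k$ inputs and counterexamples of length at most $m$, the algorithm of Rivest and Schapire (1993) and the $L^\#$ algorithm of Vaandrager et al. (2022) use $O(kn^2+n\log m)$ output queries and at most $n$ equivalence queries. Balcázar et al. (1997) and Kruger et al. (2023) prove lower bounds of order $kn^2$ on a weighted sum of the two numbers. This leaves little room for better learners, and makes it natural to change the machine instead.

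Kruger et al. (2023) take a step in this direction. Their algorithm $L^\#_h$ learns an FSM with at most $nk^{h+1}$ output queries and no equivalence queries, provided that any two states are separated by a word of length at most $h$. They call the least such $h$ the MS3 value, and suggest keeping it low as a principle of *Design for Learnability*. Their example is an extra input that loops in every state and outputs the name of that state. This exposes $\log n$ bits, which amounts to the whole internal state. We ask how many bits have to be exposed to keep the cost at $nk^{O(1)}$, up to logarithmic factors.

The closest earlier work is that of Angluin et al. (2009), who introduced helpfully and randomly labeled automata. Our model is their model of helpful labels, without unfolding, with output queries in place of label queries. For arbitrary transition graphs they obtain $O(kn^2)$ queries with $2^k$ labels, and $O(kn^{1+\varepsilon})$ queries with $k^{O(1/\varepsilon)}$ random labels. Their general lower bound is a counting bound of order at most $kn\log n$. Charikar et al. (2026) study state colorings for a different task, identification in the limit. To our knowledge, no lower bound superpolynomial in $k$ was known for helpful labels, and no quasi-linear upper bound was known with polylogarithmically many labels, uniformly in $k$.

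We obtain the following results for $2\le k\le n$. The lower bounds hold against every designer.

1. For fixed $h\ge2$ and $\delta>0$, with at most $(1-\delta)\frac{\log\log n}{2h-1}$ status bits, every learner pays essentially the price $nk^{h+1}$ of lookahead $h$. This holds for a suitable $k=n^{o(1)}$, even with $n\sqrt k$ equivalence queries.
2. With $11\log\log n+O(1)$ bits, every FSM can be learned without equivalence queries at the price $nk^2$ of lookahead 1, up to a polylogarithmic factor. Obtaining an MS3 value of 1 can require $\log(n-1)$ bits.
3. With $O(\log\log n)$ bits and no equivalence queries, the bound $nk^2$ is optimal up to a polylogarithmic factor, for $k$ between a power of $\log n$ and $n/2-2$.
4. One status bit replaces all equivalence queries at polynomial cost.

Section 2 describes the model. Section 3 contains the lower bounds, Section 4 the designs, and Section 5 some open problems. The proofs are in Appendix A.

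## 2. A Brief Introduction to Status Inputs

FSMs are deterministic and input complete, with state set $Q$ and an ordered set $I$ of $k$ inputs. We write $x\cdot w$ for the state reached from $x$ by the word $w$, and $\epsilon$ for the empty word. Words are ordered first by length and then lexicographically. An FSM is *minimal* if its states are reachable and pairwise inequivalent. The base of $\log$ is 2.

Let $\lambda:Q\to\{1,\dots,p\}$ be a labeling of an FSM $\mathcal M$. The FSM $\mathcal M^\lambda$ has one additional input, $\mathsf{state}$, which leaves each state $x$ unchanged and outputs $\lambda(x)$. We speak of $p$ *status values*, or of $b$ *status bits* if $p=2^b$. No states are added and no existing transitions are changed.

As an example, consider a lock with a secret word of length $n-1$. The last letter of the secret produces output 1, all other outputs are 0, and any wrong input leads to a sink. An output query can try only one of the $k^{n-1}$ possible secrets. If a status bit marks the sink, the secret can be found letter by letter with at most $kn$ queries.

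A *scheme* $L$ for $n$, $k$ and $p$ has two parts.

- The *designer* chooses a labeling $\lambda$ with $p$ values for every minimal FSM $\mathcal M$ with at most $n$ states and input set $I$.
- The *learner* knows $n$ and $I$, asks queries about $\mathcal M^\lambda$, and must return an FSM equivalent to $\mathcal M$.

We write $\sharp outp(L)$ and $\sharp equiv(L)$ for the worst-case numbers of queries of each kind.

Our lower bounds allow unlimited computation and hypotheses of any size. They allow *adaptive* output queries, in which each input may depend on the preceding outputs. They also allow random coins shared by designer and learner, with success probability at least $1/2$ on every FSM. The teacher always returns the least counterexample. Our upper bounds use deterministic learners with preset output queries only.

A low MS3 value is expensive in this model. Take a cycle of $n$ states along which all inputs advance, with output 1 from one state and output 0 from the others. Then $n-h$ states produce no 1 within $h$ inputs. Words of length at most $h$ can separate these states only by $h$ consecutive labels. An MS3 value of at most $h<n$ therefore requires

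$$b\cdot h\ \ge\ \log(n-h). \tag{1}$$

## 3. Lower Bound Results

The lower bound of Kruger et al. (2023) uses a spine of states with many outgoing transitions whose targets are unknown. We keep the spine, but need targets that remain hard to tell apart under every labeling.

Take a state in which all inputs lead to a state $c$. Redirect $p$ inputs, one after another, to states that resemble $c$. This gives a chain of $p+1$ states, two of which must receive the same label. These two resemble each other, and only a fraction $p/k$ of the inputs leads toward their difference. Nesting the construction $d$ times hides the difference behind a fraction $(p/k)^d$ of the words of length $d$.

The designer sees the targets before choosing labels, and could use the labels to warn the learner. We rule this out by proving that, for each fixed labeling, the success probability is small enough for a union bound over all labelings.

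**Theorem 1** *Let $p\ge2$, $d\ge1$, $k\ge p$ and $n\ge2(2k)^{(p+1)^d}$, and put $\gamma=p^{-8p^{d-1}}$. Every scheme $L$ with $p$ status values satisfies*

$$\sharp outp(L)>\frac{\gamma\, n\,k^{d+1}}{768\,p^d}\qquad\text{or}\qquad \sharp equiv(L)+n>\frac{\gamma\,kn}{5000\ln n}.$$

For suitable alphabets, the factors $\gamma$ and $p^d$ are negligible compared with $k$. Below, $o(1)$ refers to $n\to\infty$.

**Theorem 2** *Let $L$ be a scheme with $b\ge1$ status bits and $\sharp equiv(L)\le n\sqrt k$.*

1. *Fix an integer $h\ge2$ and $0<\delta<1$. If $k=\lceil2^{(\log n)^{(h-1)/(2h-1)}}\rceil$ and $b\le(1-\delta)\frac{\log\log n}{2h-1}$, then $\sharp outp(L)\ge n\,k^{h+1-o(1)}$.*
2. *If $k=2^{\lceil\sqrt{\log n}\rceil}$ and $b\le\frac16\log\log n$, then $\sharp outp(L)\ge n\,k^{\frac{\log\log n}{6b}-o(1)}$.*

A simpler construction works for many more status values. Each target has one special input, and the learner has to search for that input among the targets with the same label.

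**Theorem 3** *Let $4\le k\le n/2-2$. Every scheme $L$ with $p$ status values and $\sharp equiv(L)\le kn/(18\log n)$ satisfies*

$$\sharp outp(L)\ \ge\ (k-1)\Big\lfloor\frac n2\Big\rfloor\Big(\frac{k}{6p^2}-1\Big).$$

## 4. Adding Status Bits

We begin with a single bit. The designer simulates the learner and fixes each label when it is first read. While the learner is looking for a counterexample, the designer chooses each fresh label to contradict the hypothesis. A search that finds no counterexample then proves that all states have been reached.

**Theorem 4** *For all $2\le k\le n$ there is a scheme $L$ with one status bit, $\sharp equiv(L)=0$ and $\sharp outp(L)=O(k^2n^3)$.*

To come close to linear cost, the learner must identify states much faster. We divide each label into a *main part* and an *auxiliary part*. A *test* is a word $w\in I^*$. Its result $\mathrm{obs}(x,w)$ in state $x$ consists of the outputs on $w$ and the main part of the label of $x\cdot w$. Given an access word for $x$, a test costs one output query.

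The central step is to choose the main parts so that every set of at least two states is split fairly evenly by some short test. This yields a decision tree $\mathcal D$ of depth $O(k\log^4n)$, with tests at its inner nodes and the states at its leaves.

The learner does not know $\mathcal D$. It maintains a *basis* of distinct states with access words, and an upper part of $\mathcal D$ whose tests it has been told. Each node directly below this part has a *bucket*, consisting of the basis states that reach it. Each nonempty bucket has a *local tree* of tests whose leaves are its members. This is a discrimination tree in the sense of Kearns and Vazirani (1994).

Initially no test is known, and the bucket of the root contains the initial state. The learner processes the basis states $s$ in order of discovery. For each input $a$ in turn, it applies the following rules to $x=s\cdot a$. Here $B$ is a threshold, and $\sigma(x,y)$ is a canonical test that separates $x$ and $y$.

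**(R1) Sifting:** Run the known tests of $\mathcal D$ on $x$, and then the tests of the local tree. If the bucket is empty or a result has no branch, add $x$ to the basis with a new leaf. Otherwise sifting ends at a basis state $y$, and (R2) or (R3) applies.

**(R2) Identification:** If $x=y$, record that the transition leads to $y$.

**(R3) Promotion:** If $x\ne y$, add $x$ to the basis. Replace the leaf $y$ by the test $\sigma(x,y)$, with leaves $x$ and $y$.

**(R4) Splitting:** While some bucket has at least $B$ members, obtain the test of $\mathcal D$ at its node and split the bucket by this test. Each part inherits the local tree, restricted to its members and with unary nodes suppressed.

The rules require decisions that the learner cannot make unaided, and the auxiliary parts supply them. A short hash of the state almost always lets the learner choose between (R2) and (R3) and compute $\sigma(x,y)$. The exceptions, and the tests for (R4), are written on a *tape* that holds one bit in each state. The learner never needs more bits of the tape than it has discovered states.

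**Theorem 5** *For all $2\le k\le n$ there is a scheme $L$ with $11\log\log n+O(1)$ status bits, $\sharp equiv(L)=0$ and $\sharp outp(L)=O(k^2n\log^7n)$. The constants are absolute.*

Theorems 2(1) and 5 together determine the order of the number of bits.

**Corollary 6** *Consider families of schemes that, for all $2\le k\le n$, use at most $n\sqrt k$ equivalence queries and $n(k\log n)^{O(1)}$ output queries. Every such family needs $\Omega(\log\log n)$ status bits in the worst case over $k$. Some such family uses $O(\log\log n)$ bits and no equivalence queries.*

**Discussion** By (1), a design that aims at a constant MS3 value needs $\Omega(\log n)$ bits. Theorem 5 achieves a comparable number of queries with exponentially fewer bits. It does not do so by writing down the machine: all labels together hold $O(n\log\log n)$ bits, whereas describing an FSM takes $\Omega(kn\log n)$ bits in general.

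Theorem 5 is asymptotic, and full names are shorter for machines of practical size. The designer must know the machine, and we do not bound its running time. The lower bound in Corollary 6 uses alphabets that grow with $n$, and makes no claim about a fixed alphabet.

## 5. Conclusions and Future Work

For a query bound that is quasi-linear in $n$ and uniformly polynomial in $k$, state names can be shortened to $O(\log\log n)$ bits. They cannot be shortened further by more than a constant factor, even if $n\sqrt k$ equivalence queries are available.

For the specific bound $k^2n(\log n)^{O(1)}$, our results place the leading constant between $1/3$ and $11$. We do not know its value. We also do not know whether the exponent $\log\log n/b$ in Theorem 2 has the right order when $b=o(\log\log n)$. Finally, it would be useful to have a design that can be computed from a program without first constructing its state graph.

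## References

D. Angluin. A note on the number of queries needed to identify regular languages. *Inf. Control*, 51(1):76–87, 1981.

D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.

D. Angluin, L. Becerra-Bonache, A. H. Dediu, and L. Reyzin. Learning finite automata using label queries. In *ALT*, 2009. doi:10.1007/978-3-642-04414-4_17.

J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. Algorithms for learning finite automata from queries: A unified view. In *Advances in Algorithms, Languages, and Complexity*, pages 53–72. Kluwer, 1997.

M. Charikar, J. Kleinberg, and C. Pabbaraju. Language identification with succinct machine-independent traces. arXiv:2607.12443, 2026.

Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. *Inf. Comput.*, 138(1):23–48, 1997.

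S. A. Goldman and M. J. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.*, 50(1):20–31, 1995.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

J. E. Hopcroft and R. M. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.

M. J. Kearns and U. V. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.

L. Kruger, B. Garhewal, and F. Vaandrager. Lower bounds for active automata learning. In *ICGI*, PMLR 217, 2023.

R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.*, 103(2):299–347, 1993.

B. A. Trakhtenbrot and Ya. M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

F. Vaandrager, B. Garhewal, J. Rot, and T. Wißmann. A new approach for active automata learning based on apartness. In *TACAS*, LNCS 13243, pages 223–243, 2022.

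## Appendix A. Proofs

### A Common Frame for Theorems 1 and 3

Let $2\le k\le n$. Let $G$ be an FSM with at most $n/2$ states that contains a sink $z_0$ with output 0. Let $\Gamma$ be a set of pairwise inequivalent states of $G$.

Add a spine of $\lfloor n/2\rfloor$ new states, the first of which is initial. One fixed input moves along the spine, and from its last state to $z_0$. The other

$$N=(k-1)\lfloor n/2\rfloor\ \ge\ kn/6$$

transitions from spine states are called *slots*. All transitions from spine states have output 0. For $x\in\Gamma^N$, let $\mathcal M_x$ be the FSM in which slot $i$ leads to $x_i$.

Distinct vectors give inequivalent machines. A run uses at most one slot, and the input word alone determines which one.

**Lemma 7** *Suppose a scheme uses $p$ status values, at most $U$ output queries and at most $E$ equivalence queries. For every distribution on $\Gamma^N$ there are a fixed labeling $\lambda$ and a deterministic algorithm $A$ with the following property. Using at most $U$ output queries to $\mathcal M_x^\lambda$ and no equivalence queries, $A$ finds $x$ with probability at least $1/(2p^nn^{3E})$.*

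*Proof.* Fix the coins so that the scheme succeeds with probability at least $1/2$ over $x$. The designer labels the minimal machine equivalent to $\mathcal M_x$. Pull this labeling back to $\mathcal M_x$, and label unreachable states arbitrarily. There are at most $p^n$ possible results $\lambda$.

Encode a reply to an equivalence query as one of the following:

- YES;
- "the counterexample uses no slot";
- the pair $(i,x_i)$, where $i$ is the slot used by the counterexample.

Together with $\lambda$ and the hypothesis, this determines the counterexample. It is the least word of the indicated kind on which the hypothesis is wrong, and the correct responses to all words of that kind are known. There are at most $2+N|\Gamma|\le n^3$ encodings.

Hence each $x$ has one of at most $p^nn^{3E}$ *codes*, consisting of $\lambda$ and the list of encoded replies, padded to length $E$. For some code, the successful vectors with that code have total probability at least $1/(2p^nn^{3E})$. Let $A$ run the learner with the replies taken from this code. It stops if a reply cannot be decoded or the budget would be exceeded. ∎

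### Proof of Theorem 1

**The targets.** We define $G$ in levels. Level $G_0$ consists of $z_0$ and a state $z_1$, in which every input outputs 1 and leads to $z_0$. Level $G_{j+1}$ has a state for each function $x:I\to G_j$ that is constant outside a set of at most $p$ inputs. In this state, input $a$ outputs 0 and leads to $x(a)$. By induction, the states within each level are pairwise inequivalent.

We have $2|G_j|\le|G_{j+1}|\le|G_j|(k|G_j|)^p$, and so $k|G_j|\le(2k)^{(p+1)^j}$. Levels $0,\dots,d$ therefore contain at most $2|G_d|\le n/2$ states. We use the frame with $\Gamma=G_d$.

Given a labeling $\lambda$, call $c,u\in G_j$ *twins* if $c\ne u$ and $\lambda(c\cdot w)=\lambda(u\cdot w)$ for all $w\in I^*$ with $|w|<j$. Put

$$\rho=p^{-4p^{d-1}}=\sqrt\gamma,\qquad \eta=(p/k)^d.$$

**Lemma 8** *There is a distribution $\nu$ on pairs $(c,u)\in G_d^2$ such that:*

1. *for every labeling with $p$ values, $c$ and $u$ are twins with probability at least $\rho$;*
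2. *for every $w\in I^d$ and every possible value of $c$, we have $\Pr[u\cdot w\ne c\cdot w\mid c]\le\eta$.*

*Proof.* We define distributions $\nu_j$ on $G_j^2$ and take $\nu=\nu_d$. Let $\nu_0$ be concentrated on $(z_0,z_1)$. To sample from $\nu_{j+1}$, proceed as follows.

- Draw $c$ from the first marginal of $\nu_j$, and draw $u_1,\dots,u_p$ independently from $\nu_j(\cdot\mid c)$.
- Independently draw distinct inputs $a_1,\dots,a_p$ uniformly.
- For $0\le i\le p$, let $y_i\in G_{j+1}$ send $a_t$ to $u_t$ for $t\le i$, and all other inputs to $c$.
- Independently choose a uniform pair $0\le i<i'\le p$, and return $(y_i,y_{i'})$.

For (1), fix a labeling. Let $\rho_j$ be the probability of twins under $\nu_j$, and let $\rho_j(c)$ be this probability conditioned on $c$. Then $\rho_0=1$. All the $u_t$ are twins of $c$ with probability $\mathbb E[\rho_j(c)^p]\ge\rho_j^p$. In that event, any two of $y_0,\dots,y_p$ that have the same label are twins. Such a pair exists, and is chosen with probability at least $\binom{p+1}2^{-1}\ge p^{-2}$. Thus $\rho_{j+1}\ge\rho_j^p/p^2$, which gives

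$$\rho_d\ge p^{-2(1+p+\dots+p^{d-1})}\ge\rho.$$

For (2), we prove the bound $(p/k)^j$ for $\nu_j$ by induction. Condition on $c$, $i$, $i'$ and all $(a_t,u_t)$ with $t\le i$. These determine $y_i$. A word $aw$ with $|w|=j$ leads $y_i$ and $y_{i'}$ to different states only if, for some $i<t\le i'$, both $a=a_t$ and $u_t\cdot w\ne c\cdot w$. These two events are conditionally independent, so the probability is at most

$$\frac{p-i}{k-i}\,(p/k)^j\le(p/k)^{j+1}.\qquad ∎$$

**The distribution of machines.** Let $\nu'$ and $\nu''$ be the first and second marginals of $\nu$, and let $\mu=(\nu'+\nu'')/2$. Draw $x$ from $\mu^N$.

Suppose that both inequalities of the theorem fail, and write $U=\sharp outp(L)$ and $E=\sharp equiv(L)$. Then $U\le\rho^2N/(128\eta)$. Take $\lambda$ and $A$ from Lemma 7, and let $S$ be the set of vectors that $A$ identifies. We bound $\mu^N(S)$ from above.

Let $\tau(c)$ be the sum of $\nu(c,u)$ over the twins $u$ of $c$. Then $\sum_c\tau(c)\ge\rho$ and $\tau(c)\le\nu'(c)\le2\mu(c)$. Call $c$ *ambiguous* if $\tau(c)\ge\rho\mu(c)/2$. The other states contribute at most $\rho/2$ to $\sum_c\tau(c)$, so the ambiguous states have $\mu$-measure at least $\rho/4$.

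Call $x$ *typical* if at least $\rho N/8$ of its coordinates are ambiguous. By the Chernoff bound, $x$ is atypical with probability at most $e^{-\rho N/32}$.

**Each successful run has many alternatives.** Let $x\in S$ be typical, and consider the run of $A$ on $x$. Let $R_i\subseteq\Gamma$ consist of the states that, placed in slot $i$, give the same responses as $x_i$ to all queried words that use this slot. Then $A$ has the same run on every vector in $R(x)=\prod_iR_i$, and returns $x$. The sets $R(x)$ for distinct $x\in S$ are therefore disjoint.

Put $q=\rho/(8\eta)$. At most $U/q\le\rho N/16$ slots are used by more than $q$ queries. So at least $\rho N/16$ slots $i$ are used by at most $q$ queries and have an ambiguous target $c=x_i$.

Fix such a slot. For each query that uses it, let $w\in I^d$ consist of the first $d$ inputs after the slot, ignoring $\mathsf{state}$ and padding arbitrarily if necessary. A twin $u$ of $c$ with $u\cdot w=c\cdot w$ gives the same response as $c$. Indeed, during the first $d$ steps the labels agree and the ordinary outputs are 0, and afterwards the states coincide. By Lemma 8(2),

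$$\sum_{u\in R_i\setminus\{c\}}\nu(c,u)\ \ge\ \tau(c)-q\eta\,\nu'(c)\ \ge\ \rho\mu(c)/4.$$

Since $\mu(u)\ge\nu(c,u)/2$, we obtain $\mu(R_i)\ge(1+\rho/8)\mu(c)\ge e^{\rho/16}\mu(c)$.

For all other slots we have $\mu(R_i)\ge\mu(x_i)$. Hence $\mu^N(R(x))\ge e^{\rho^2N/256}\mu^N(x)$. Summing over the disjoint sets $R(x)$ and adding the atypical vectors gives

$$\mu^N(S)\le e^{-\rho^2N/256}+e^{-\rho N/32}\le2e^{-\gamma kn/1536}.$$

Lemma 7 now implies

$$\frac{\gamma kn}{1536}\le\ln4+n\ln p+3E\ln n\le3(n+E)\ln n\le\frac{3\gamma kn}{5000},$$

which is a contradiction. ∎

### Proof of Theorem 2

Put $p=2^b$. For (1), take $d=h$. Then

$$(p+1)^d\log(2k)=O\big((\log n)^{1-\delta h/(2h-1)}\big)=o(\log n),$$

and

$$\log(1/\gamma)=8bp^{h-1}=O\big((\log k)^{1-\delta}\log\log n\big)=o(\log k).$$

For (2), take $d=\lfloor\log\log n/(6b)\rfloor\ge1$. Then $(p+1)^d\le p^{2d}\le(\log n)^{1/3}$, so again $(p+1)^d\log(2k)=o(\log n)$. Also $\log(1/\gamma)\le8p^d\le8(\log n)^{1/6}=o(\log k)$.

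In both cases Theorem 1 applies for large $n$, and $1/\gamma$, $p^d$ and $\ln n$ are all $k^{o(1)}$. Its second alternative would require $nk^{1-o(1)}$ equivalence queries, which is excluded. Thus $\sharp outp(L)\ge nk^{d+1-o(1)}$, and both claims follow. ∎

### Proof of Theorem 3

Let $G$ consist of $z_0$, $z_1$ and a state $y_a$ for each $a\in I$. In $y_a$, input $a$ leads to $z_1$ and all other inputs lead to $z_0$, always with output 0. Let $\Gamma=\{y_a:a\in I\}$. Apply Lemma 7 to the uniform distribution on $\Gamma^N$, with $U=\sharp outp(L)$ and $E=\sharp equiv(L)$.

Call a query a *discovery* if, for some slot $i$, it is the first query to reach $z_1$ through slot $i$. The run of $A$ can be reconstructed from the $N$ labels $\lambda(x_i)$ and the set of positions of the discoveries. A discovery reveals $x_i$. In every earlier query through slot $i$, the first ordinary input after the slot, if there is one, leads to $z_0$.

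There are at most $N$ discoveries, so $A$ identifies at most $p^N\binom{U+N}N$ vectors. Therefore

$$\frac{k^N}{2p^nn^{3E}}\le\big(pe\,(U/N+1)\big)^N.$$

The assumptions give $N\ge n\ge12$ and $3E\log n\le N$. Taking $N$-th roots and using $2^{1/N}e\le3$, we obtain $k\le6p^2(U/N+1)$. ∎

### Proof of Theorem 4

We use the deterministic algorithm of Rivest and Schapire (1993). For a language accepted by a DFA with at most $n$ states, it asks at most $n$ equivalence queries and $O(kn^2+n\log m)$ membership queries. Each membership query is at most $n$ symbols longer than the longest counterexample received so far.

**Reaching all states.** The learner runs this algorithm on the language of words that reach a state with status bit 1. It maintains a set $A$ of words, initially $\{\epsilon\}$.

- To answer a membership query $w$, it asks the output query $w\,\mathsf{state}$ and adds $w$ to $A$.
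- To answer an equivalence query, it *scans* the words of $AI$ that it has not scanned before, reading their labels one at a time. The first word that contradicts the hypothesis is added to $A$ and returned as a counterexample. If there is no such word, the phase ends.

The designer simulates this phase and fixes the label of a state when it is first read. In a membership query the label is arbitrary. In a scan it is chosen to contradict the current hypothesis. Any labels left at the end are arbitrary.

At every moment, the simulation is a valid partial run for every completion of the labeling, so the bounds above apply. The longest counterexample grows by at most $n+1$ symbols per round. Hence $m=O(n^2)$ and $|A|=O(kn^2)$, and the scans cost at most $k|A|$ queries in total.

Every state whose label has been read is reached by a word of $A$, because a first reading during a scan always produces a counterexample. When the phase ends, all words of $AI$ have been scanned. The states reached by $A$ thus include the initial state and are closed under transitions. So $A$ reaches every state.

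**Separating the states.** We continue as in Angluin (1981). Start with $W=I$ and query all words of $(A\cup AI)W$. Whenever $u,u'\in A$ have the same outputs on all suffixes in $W$, but $ua$ and $u'a$ differ on some $w\in W$, add $aw$ to $W$ and make the new queries.

Each addition refines the induced partition of $Q$, so there are fewer than $n$ additions. At the end, agreement on $W$ respects outputs and transitions. By minimality it is equality of states, and the FSM can be read off. This phase uses at most $(k+1)|A|(k+n)=O(k^2n^3)$ queries. ∎

### Proof of Theorem 5

Fix a minimal FSM and put $\ell=\lceil\log(n+1)\rceil\ge2$, so that $k\le n<2^\ell$. The main part of a label will have four components $(g,\psi,\mathrm{rank},\chi)$. Steps 1 to 3 define them, Step 4 constructs $\mathcal D$, and Step 5 implements the rules.

#### Step 1: Short comparisons

For a function $g:Q\to\{0,1\}$, let $\mathrm{resp}(x,w)$ consist of the outputs on $w$ from $x$ together with $g(x\cdot w)$. In this proof, $w$ *separates* $x$ and $y$ if $\mathrm{resp}(x,w)\ne\mathrm{resp}(y,w)$. For $x\ne y$, let $\sigma(x,y)$ be the least separating word.

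The following procedure $\mathrm{Compare}(x,y)$ is the breadth-first form of the algorithm of Hopcroft and Karp (1971). It keeps a queue, initially containing $\epsilon$, and a list $W$, initially empty. The list defines a graph on $Q$ with edges $\{x\cdot w,y\cdot w\}$ for $w\in W$. The procedure repeatedly removes and *examines* the first word $w$ of the queue.

- If $w$ separates $x$ and $y$, it returns $w$.
- Otherwise, if $x\cdot w$ and $y\cdot w$ lie in different components of the graph, it appends $w$ to $W$ and enqueues the words $wa$, $a\in I$, in order.

For the final list $W$, put $Z(x,y)=\{x,y\}\cup\{x\cdot w,\,y\cdot w:w\in W\}$. For any function $\kappa$ on $Q$, let $\mathrm{Compare}_\kappa$ be the same procedure with each state replaced by its $\kappa$-value in the graph and in the connectivity check.

That random labels produce short separating words is a classical idea (Trakhtenbrot and Barzdin, 1973; Freund et al., 1997). We need the following form of it.

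**Lemma 9** *There is a function $g$ such that, for all $x\ne y$:*

1. *$\mathrm{Compare}(x,y)$ returns $\sigma(x,y)$;*
2. *it examines at most $2k\ell$ words, each of length less than $2\ell$, and $|Z(x,y)|\le4\ell$;*
3. *if $\kappa$ is injective on $Z(x,y)$, then $\mathrm{Compare}_\kappa(x,y)$ has the same run.*

*Proof.* Words are examined in increasing order. For (1) it thus suffices to show that every proper prefix $w$ of $\sigma(x,y)=wv$ is appended when it is examined. Since $w$ does not separate $x$ and $y$, the word $v$ separates $x\cdot w$ and $y\cdot w$. If these two states were already connected, $v$ would separate the ends of some edge $\{x\cdot w',y\cdot w'\}$ with $w'<w$. Then $w'v<wv$ would separate $x$ and $y$, a contradiction.

For (2), choose $g$ uniformly at random. The list $W$ is an initial segment of the list obtained by omitting the return instruction, and the latter does not depend on $g$. Its edges form a forest, and $g$ agrees on the two ends of each edge of $W$. Hence $\Pr[|W|\ge2\ell]\le2^{-2\ell}$. There are fewer than $2^{2\ell}$ pairs of states, so some $g$ gives $|W|<2\ell$ for all of them. At most $1+k|W|\le2k\ell$ words are examined. Each has length at most $|W|$, because all its proper prefixes lie in $W$.

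For (3), consider an examined word $w$ that is not returned. Either $x\cdot w=y\cdot w$, and both procedures skip $w$, or both states belong to $Z(x,y)$. In the second case injectivity preserves the result of the connectivity check. ∎

Fix this $g$ and any total order on responses. Order the states lexicographically by their sequences $(\mathrm{resp}(x,w))_{w\in I^*}$. The order of $x$ and $y$ is then determined by their responses to $\sigma(x,y)$.

#### Step 2: Recognizing a given state

The next component gives every state a small teaching set, in the sense of Goldman and Kearns (1995).

**Lemma 10** *There are a function $\psi:Q\to\{0,\dots,2\ell-1\}$ and, for each state $x$, a set $T(x)$ of fewer than $2\ell$ words of length less than $2\ell$, with the following property. Every $y\ne x$ either has $\psi(y)\ne\psi(x)$ or is separated from $x$ by a word of $T(x)$.*

*Proof.* For a set $T$ of words of length less than $2\ell$, let $V(x,T)$ be the set of states that $T$ does not separate from $x$. Define

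$$\varphi(x)=\min_T\big(|T|+\log_{3/2}|V(x,T)|\big).$$

Let $T(x)$ attain the minimum, and put $\psi(x)=\lfloor\varphi(x)\rfloor$. Taking $T=\emptyset$ shows that $|T(x)|\le\varphi(x)\le\log_{3/2}n<2\ell$.

Let $V=V(x,T(x))$ and $y\in V\setminus\{x\}$, and put $T'=T(x)\cup\{\sigma(x,y)\}$. The choice of $T(x)$ gives $|V(x,T')|\ge\frac23|V|$. The set $V(y,T')$ lies in $V$ and is disjoint from $V(x,T')$, so it has at most $\frac13|V|$ elements. Therefore

$$\varphi(y)\le\varphi(x)+1-\log_{3/2}3<\varphi(x)-1,$$

and $\psi(y)\ne\psi(x)$. ∎

#### Step 3: Local names

A comparison must also recognize repetitions among states that are not known in advance. We give locally distinct names to states that occur in few comparisons, and pass the others to a further tier.

Put $H_0=Q$. Given $H_t$, arrange it in a balanced binary search tree $\mathcal B_t$ with at most $\ell$ levels, using the order from Step 1. The *sets of tier $t$* are the sets $Z(x,r)$, where $r$ is a proper ancestor of $x$ in $\mathcal B_t$. Let $H_{t+1}$ consist of the states that lie in more than $8\ell^2$ sets of tier $t$.

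There are at most $\ell|H_t|$ such sets, each of size at most $4\ell$. Hence $|H_{t+1}|\le|H_t|/2$, and $H_\ell=\emptyset$. Let $\mathrm{rank}(x)<\ell$ be the largest $t$ with $x\in H_t$. The sets $H_t$ need not be nested.

Join two distinct states if, for some $t$, both have rank at most $t$ and they lie in a common set of tier $t$. A state of rank at most $t$ is not in $H_{t+1}$. Every degree is therefore less than $\ell\cdot8\ell^2\cdot4\ell=32\ell^4$. Let $\chi$ be a proper coloring of this graph with $32\ell^4$ colors, which we take to be distinct from the states. Define

$$\kappa_t(x)=\begin{cases}\chi(x)&\text{if }\mathrm{rank}(x)\le t,\\ x&\text{otherwise.}\end{cases}$$

By construction, $\kappa_t$ is injective on every set of tier $t$.

#### Step 4: Balanced tests

The main parts, and with them $\mathrm{obs}$, are now defined. Arguing against the majority response is a standard way to find a balanced test; see Hegedűs (1995).

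**Lemma 11** *Let $\theta=1/(6k\ell^3)$. For every $C\subseteq Q$ with $|C|\ge2$, there is a test of length less than $3\ell^2$ on which no result is shared by more than $(1-\theta)|C|$ states of $C$.*

*Proof.* Suppose not, and let $X$ be uniform on $C$. Every word $w$ of length less than $3\ell^2$ then has a *usual* result, and $\mathrm{obs}(X,w)$ differs from it with probability less than $\theta$.

Call a word $w$ of length at most $2\ell^2$ *focused on $z$* if $\Pr[X\cdot w=z]\ge\theta$. Call it *spread* if it is not focused on any state. The empty word is spread. Indeed, two members of $C$ are separated by a word of length less than $2\ell$, and one of them gives an unusual result on it, so $1/|C|<\theta$.

Suppose $w$ is focused on $z$, and let $v\in T(z)\cup\{\epsilon\}$. Then $|wv|<3\ell^2$, and some $X$ with $X\cdot w=z$ gives the usual result on $wv$. So every $X$ that gives the usual result on $wv$ satisfies $\mathrm{obs}(X\cdot w,v)=\mathrm{obs}(z,v)$. Lemma 10 and a union bound over these at most $2\ell$ words $v$ give

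$$\Pr[\,X\cdot w\ne z\ \text{ or }\ \mathrm{obs}(X,w)\text{ is unusual}\,]<2\ell\theta. \tag{2}$$

Choose the largest $t$ for which there is a spread word $u$ with $|u|\le2\ell t$ whose usual result has rank $t$. Such a $t$ exists, because the empty word qualifies for its own usual rank. Fix such a word $u$. For $|w|<2\ell$ we have $|uw|<2\ell(t+1)\le2\ell^2$. By the choice of $t$, if $uw$ is spread then its usual rank is at most $t$.

Call $X$ *regular at $w$* if it gives the usual result on $uw$ and, in case $uw$ is focused on $z$, also satisfies $X\cdot uw=z$. By (2), $X$ is irregular at $w$ with probability less than $2\ell\theta$.

All states $X$ that are regular at $w$ have the same value of $\mathrm{resp}(X\cdot u,w)$. They also have the same value of $\kappa_t(X\cdot uw)$. If $uw$ is focused, this holds because they reach the same state. If $uw$ is spread, it holds because they reach states of rank at most $t$ with the same color.

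Now discard all $X\in C$ that are irregular at $\epsilon$. For the others, $X\cdot u$ has rank $t$ and so lies in $H_t$. Search for all these states $X\cdot u$ in $\mathcal B_t$ simultaneously, as follows.

- At a node $r$, discard those $X$ with $X\cdot u=r$. They have probability less than $\theta$, because $u$ is spread.
- For the others, run $\mathrm{Compare}_{\kappa_t}(X\cdot u,r)$ to decide which child comes next. Whenever a word $w$ is examined, discard those $X$ that are irregular at $w$.

In the second case $r$ is a proper ancestor of $X\cdot u$, so $\kappa_t$ is injective on $Z(X\cdot u,r)$. By Lemma 9 the comparison is correct and examines at most $2k\ell$ words, each of length less than $2\ell$. All surviving $X$ supply the same responses and the same $\kappa_t$-values. They therefore examine the same words and move to the same child.

Every search finds its state within $\ell$ nodes, so every $X$ is eventually discarded. But the total probability discarded is less than

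$$2\ell\theta+\ell\,(\theta+2k\ell\cdot2\ell\theta)=(3\ell+4k\ell^3)\,\theta\le1,$$

a contradiction. ∎

Apply Lemma 11 recursively, starting from $Q$. This gives a decision tree $\mathcal D$ whose leaves are single states. Its depth is at most $D=6k\ell^4$, since $n(1-\theta)^D\le ne^{-\ell}<1$.

#### Step 5: Implementing the rules

Put $B=6\ell^3D$. First consider the *ideal run*, in which rules (R1)–(R4) are carried out correctly with outside help. A state that is already in the basis sifts to its own leaf. So every state is added exactly once, and every transition is recorded correctly. Let $s_1,s_2,\dots$ be the states in order of discovery. The ideal run does not depend on the auxiliary parts of the labels, which we now choose.

*The hash.* Choose $f:Q\to\{1,\dots,48\ell^5\}$ uniformly at random. Call an index $m$ *bad* if $s_{m+1}$ is added by (R3) at a leaf $y$, and $f$ is not injective on $Z(s_{m+1},y)$. Each index is bad with probability at most $\binom{4\ell}2/(48\ell^5)\le1/(6\ell^3)$. Since $\sum_{m<n}1/m\le\ell$, we can fix $f$ such that

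$$\sum_{m\text{ bad}}\frac1m\le\frac1{6\ell^2}.$$

For every $m$, at most $m/(6\ell^2)$ of the first $m$ indices are then bad.

*The flag.* One bit in the label of $s_m$ says whether $m$ is bad.

*The tape.* The learner reads records from a bit string on two occasions. Words are encoded with $\ell$ bits per symbol, followed by an end symbol.

- On discovering a flagged state $s_m$, it reads a *correction*. This consists of the index of the basis state and the input from which $s_{m+1}$ will be discovered, and the word $\sigma(s_{m+1},y)$ needed in (R3). A correction has at most $2\ell+2\ell^2\le3\ell^2$ bits.
- In (R4), it reads the required test of $\mathcal D$, which has at most $3\ell^3$ bits.

The designer concatenates these records in the order in which the ideal run needs them, and stores the $i$-th bit in the label of $s_i$.

We check that every bit is available in time. Suppose $m$ states have been discovered. The corrections requested so far occupy at most $3\ell^2\cdot m/(6\ell^2)=m/2$ bits. Each node of $\mathcal D$ whose test has been requested is reached by at least $B$ basis states, and distinct nodes at the same depth are reached by disjoint sets of states. There are thus at most $Dm/B$ such nodes, and their tests occupy at most $3\ell^3Dm/B=m/2$ bits. All requested bits therefore lie in states that have already been discovered.

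*The actual run.* Suppose sifting a state $x$ ends at $y$. If the current transition is the one named in the pending correction, the learner applies (R3) with the supplied word. Otherwise it applies (R2) if $f(x)=f(y)$, and applies (R3) with the result of $\mathrm{Compare}_f(x,y)$ if $f(x)\ne f(y)$. This comparison needs two output queries per examined word.

If $x=y$, the decision is correct. If $x\ne y$ and there is no correction, then $f$ is injective on $Z(x,y)$, which contains $x$ and $y$. So $f(x)\ne f(y)$, and the comparison returns $\sigma(x,y)$ by Lemma 9. By induction, the actual run equals the ideal run.

*The cost.* Each of the at most $kn$ transitions needs $D+B+O(1)$ queries for sifting and for reading its output and the label of its target. Each state causes $O(k\ell)$ queries in (R3), and is tested at most $D$ times in (R4). The total is $O(knB)=O(k^2n\ell^7)$.

A label consists of $g$, $\psi$, the rank, $\chi$, $f$, the flag and the tape bit. It takes at most

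$$2\cdot2\ell\cdot\ell\cdot32\ell^4\cdot48\ell^5\cdot2\cdot2=O(\ell^{11})$$

values, and so fits into $11\log\log n+O(1)$ bits. ∎
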